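# What Contiguity Costs in Edge-Based Districting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In edge-based districting, contiguity can be added to a compact plan at no cost as long as balance is ignored. This paper asks what it costs when the plan must also stay balanced. Cost is the total demand-weighted distance to the district centers, which may be relocated and may coincide. If no edge carries more than half the average load, then every perfectly balanced plan with $p$ districts, even a fractional and disconnected one, can be converted in polynomial time into $p$ contiguous districts with loads between half and twice the average, at no more than twice the cost. All three constants are optimal, already on unweighted trees. If only an upper bound on the loads is imposed, and no single edge exceeds it, then multiplying that bound by four makes contiguity free. No factor below three does so.

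## 1 Introduction

*Edge-based districting* divides the roads of a network among $p$ service districts. A good plan gives the districts similar workloads (*balance*), keeps each of them connected (*contiguity*), and keeps every road close to its district center (*compactness*).

Jost, Escobedo & Kirchheim [1] classify which combinations of these criteria are tractable. For given centers, the most compact balanced allocation is found by linear programming, and without balance some most compact allocation is contiguous [1, Theorems 1–3]. Balance and contiguity together are NP-hard and may be infeasible. The authors therefore ask how much imbalance guarantees feasibility, and they show that loads of nearly twice the average can be unavoidable [1, Section 6].

That analysis drops the objective, which leaves a natural question. *Once the tolerance is wide enough for contiguity to be feasible, how much compactness must be given up to obtain it?* We call the worst-case ratio between the best contiguous plan within the tolerance and the best perfectly balanced plan the *price of contiguity*. It is not obvious that this ratio is bounded. Only one contiguous district can cross a bridge, whereas the linear program may send any number of districts across it.

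This paper shows that the price is exactly 2 at the narrowest tolerance that guarantees feasibility for all $p$. It also shows that the price falls to 1 when any load up to four times the average is allowed. Both statements assume that centers may move and that no edge carries more than half the average load. Both come with polynomial-time algorithms.

Section 2 reviews related work, and Section 3 gives the model and two basic lemmas. Section 4 contains the main results: the factor two in Section 4.1, the lossless conversion in Section 4.2, and the lower bounds in Section 4.3. Section 5 transfers them to other variants, and Section 6 concludes.

## 2 Related Work

Balanced contiguous edge partitions are well understood when distances play no role. Wu et al. [2] conjectured, and Chu et al. [3] proved, that the edges of a tree can be split into $p$ subtrees whose sizes differ by a factor of at most two. Chu, Wu & Chao [4] extend this to weighted graphs in which no edge exceeds half the average load. These are the closest predecessors of Theorem 3. They already give loads between half and twice the average, but no bound on compactness. Borndörfer et al. [5] give 2-approximations for the largest and for the smallest load, and Bei et al. [6] treat divisible edges.

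For contiguity and compactness without balance, Kassem, Jabbari-Marand & Escobedo [7] show that contiguity does not change the optimum of the edge-based $p$-median problem. Eube et al. [8] and Chatterjee et al. [9] study node-based connected median problems in which the metric is unrelated to the graph, again without load bounds. Guarantees involving all three criteria are known in special settings, such as power diagrams in the plane [10] and grid graphs with a cut objective [11].

Our problem also resembles turning a splittable flow into a confluent one. There the sinks are fixed, and Chen et al. [12] show that the congestion can grow by a factor logarithmic in their number. Relocating the centers is what makes constant factors possible here. We are not aware of earlier sharp bounds on the price of contiguity.

The proofs borrow three standard ideas: greedy cutting of trees [2], rounding an assignment whose support is a forest [13], and pipage rounding [14]. Variants of the last two also appear in the proof of [1, Theorem 3].

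## 3 Preliminaries

### 3.1 Plans, Loads, and Cost

Let $G=(V,E)$ be a connected graph. Each edge has a rational *demand* $b_e\ge0$ and *length* $\ell_e\ge0$. Write $b(R)$ for the total demand of a subgraph $R$, and let $\bar b=b(E)/p>0$. Let $d(v,e)$ be the distance from $v$ to the nearer end of $e$.

A *plan* consists of centers $c_1,\dots,c_p\in V$, not necessarily distinct, and allocations $x_{ie}\ge0$ with $\sum_i x_{ie}=1$ for every edge. Its *loads* and its *cost* are

$$L_i=\sum_e b_ex_{ie},\qquad Z=\sum_{i,e}b_e\,x_{ie}\,d(c_i,e).$$

A plan is *perfectly balanced* if every load equals $\bar b$. It is *contiguous* if $x$ is integral and each district is a connected subgraph containing its center. For the contiguous plans constructed below, the cost bounds hold even when distances are measured inside each district.

In the *unweighted* case $b_e=\ell_e=1$, the cost is the objective of [1] with distance parameter $\alpha=0$. Any other $\alpha\in[0,1]$ adds $\alpha|E|$ to every plan, and all our results remain valid. In the weighted case we multiply each distance by the demand of the edge. The objective in [1] omits this factor, and we make no claim about that weighted variant.

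### 3.2 Reduction to Forests

To *detach* an edge from an endpoint $u$ is to replace that endpoint by a new leaf, regarded as a copy of $u$. A subtree of the resulting graph corresponds to a connected subgraph of $G$ in which distances are no longer. Edges of demand zero may be set aside during our constructions. At the end they are attached one at a time to adjacent districts, which raises neither loads nor cost.

The *sides* of an edge $e$ of a tree $T$ are the two components of $T-e$. Define

$$\varphi_e(s)=\ell_e\cdot\operatorname{dist}\big([s,s+b_e],\{0\}\big),\qquad \psi_e(s)=\ell_e\cdot\operatorname{dist}\big([s,s+b_e],\mathbb Z\big).$$

**Lemma 1.** *Given a plan of cost $Z$, one can detach edges in polynomial time to obtain a forest with two properties. The demand of each component equals the total load of the centers in it. Moreover, $\sum_e\varphi_e(\sigma_e)\le Z$, where $\sigma_e$ is the demand on one side of $e$ minus the load of the centers on that side.*

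*Proof.* Form a network on $V\cup E$. For each endpoint $u$ of $e$, add an arc $e\to u$ of cost $0$ and an arc $u\to e$ of cost $\ell_e$. Node $e$ supplies $b_e$, and each center absorbs its load. The plan yields a flow of cost $Z$.

Take a basic minimum-cost flow, whose support is a forest. Detach $e$ from $u$ whenever no flow passes between them. The resulting graph is a forest, and flow conservation gives the first property.

For $e=uv$, let $y$ be the net flow from $e$ to $u$, so that $b_e-y$ flows to $v$. The arcs entering $e$ cost $\ell_e\operatorname{dist}(y,[0,b_e])$ in total. On the side of $u$ we have $\sigma_e=-y$, so this cost equals $\varphi_e(\sigma_e)$. By symmetry, the other side gives the same value. ∎

In a rooted tree, a *branch* at $v$ is an edge from $v$ to a child together with everything below that child.

**Lemma 2.** *Let $T$ be a rooted tree with $b(T)\ge\theta>0$ and all $b_e\le\theta/2$. There are a vertex $v$ and edge-disjoint subtrees $X,K$ with*

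$$b(X)<\theta,\qquad b(K)<\theta,\qquad b(X)+b(K)\ge\theta,$$

*such that either (i) both are unions of branches at $v$, or (ii) $K$ is an edge from $v$ to a child and $X$ is everything below that child.*

*Proof.* Choose a deepest vertex $v$ with demand at least $\theta$ below it. If one branch at $v$ has demand at least $\theta$, then (ii) applies. Otherwise, collect branches until their demand reaches $\theta$. Let $K$ be the last branch and $X$ the union of the earlier ones. ∎

In both cases, removing $X\cup K$ leaves a tree that contains $v$ and the root.

## 4 The Price of Contiguity

Table 1 summarizes the results of this section. The tolerances $\tau$ are those of [1].

| Permitted loads | Price of contiguity | Theorems |
|---|---|---|
| $[\lambda\bar b,\,U\bar b]$ with $\lambda>1/2$ or $U<2$ | may be infeasible | 6(a) |
| $[\bar b/2,\,2\bar b]$ (multiplicative $\tau=1/2$) | exactly $2$ | 3 & 6(b) |
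| $[0,\,2\bar b]$ (additive $\tau=1$) | exactly $2$ | 3 & 6(b) |
| $[0,\,U\bar b]$ with $2<U<3$ | between $4/U$ and $2$ | 3 & 6(b) |
| $[0,\,4\bar b]$ (additive $\tau=3$) | $1$ | 4 |

*Table 1: Worst-case price over all $p$ and all graphs with $b_e\le\bar b/2$.*

### 4.1 A Factor of Two at the Feasibility Threshold

**Theorem 3.** *Suppose that $b_e\le\bar b/2$ for all edges. A perfectly balanced plan of cost $Z$ can be converted in polynomial time into a contiguous plan with exactly $p$ districts, loads in $[\bar b/2,\,2\bar b]$, and cost at most $2Z$.*

For unweighted graphs, the assumption says that $|E|\ge2p$.

The algorithm cuts off one district at a time. It lets one subtree belong to that district fractionally, so that exactly the average load is removed. Whenever a tree carries two such fractional subtrees, it trades them against each other until one becomes integral or the tree falls apart. Rounding errors therefore never accumulate.

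*Proof.* Scale the demands so that $\bar b=1$, and apply Lemma 1. Every component has integer demand. If $s_e$ is the demand on one side of $e$, then $s_e-\sigma_e$ is an integer. Hence

$$\sum_e\psi_e(s_e)\le Z.\tag{1}$$

The original centers play no further role.

**Pieces.** A *piece* is a rooted subtree $P$ with $b(P)<1$. Let $s_e$ be the demand below $e$ in $P$, and put

$$\Psi(P)=\sum_{e\in P}\psi_e(s_e)=\sum_{e\in P}\ell_e\min\{s_e,\;1-s_e-b_e\}.$$

The edges with $2s_e+b_e>1$ form a path from the root. Indeed, this property passes to ancestors, and two incomparable such edges would force $b(P)>1$. Call the end of this path the *hub* of $P$. Let $d_P$ be its distance from the root, and let $C_P$ be the cost of $P$ centered at the hub.

On its way to the hub, demand $b(P)-s_e-b_e$ crosses each edge of the path, and demand $s_e$ crosses every other edge. Thus

$$\Psi(P)=C_P+(1-b(P))\,d_P.\tag{2}$$

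If $b(P)\le1/2$, the path is empty and the hub is the root. In general, centering $P$ at its root costs at most $C_P+d_P$.

**Pairs.** A *pair* at a vertex $v$ consists of two pieces $X,K$ and a number $y\in[0,1]$. Write $\kappa=b(K)$. We require the following.

- $b(X)\ge1/2$ and $b(X)+\kappa\ge1$.
- $K$ is rooted at $v$. Either $X$ is also rooted at $v$, or $K$ is a single edge and $X$ is rooted at its other end.
- If $\kappa>1/2$, then $d_K\le d_X$.

The pair stands for one future district. For $y=0$ this district is $X\cup K$. For $y=1$ it is $X$, and $K$ is returned to the tree. The pair places *mass* $y\kappa$ at $v$, and its *charge* is the affine function

$$\Gamma(y)=C_X+C_K+\begin{cases}(1-y)\,\kappa\,d_X,&\kappa\le\frac12,\\[2pt] y(1-\kappa)\,d_K+\frac{1-y}{2}\,(d_X+d_K),&\kappa>\frac12.\end{cases}$$

**Invariants.** The algorithm maintains a collection of trees, each carrying at most two pairs. The edges of a pair are not part of its tree. The mass of a tree, or of a side of an edge, is its demand plus the masses of the pairs located in it.

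Every tree has integer mass. Consequently, if $s_e$ now denotes the mass of a side of $e$, then $\psi_e(s_e)$ is the same for both sides. The *potential* $\Pi$ is the sum of $\psi_e(s_e)$ over all tree edges plus the charges of all pairs. We maintain

$$\#\text{districts output}+\#\text{pairs}+\text{total mass}=p,\tag{3}$$

$$\text{cost of districts output}+2\Pi\le2Z.\tag{4}$$

Initially there are no pairs, so (3) is immediate and (4) follows from (1). While a tree $T$ remains, perform the first of the following four steps that applies to it.

*Step 1: Some pair has $y\in\{0,1\}$.*

If $y=1$, output $X$ at cost $C_X$ and attach $K$ to $T$ at $v$. By (2), $\Gamma(1)=C_X+\Psi(K)$, so $\Pi$ falls by $C_X$.

If $y=0$, output $X\cup K$, and $\Pi$ falls by $\Gamma(0)$. For $\kappa\le1/2$, center this district at the hub of $X$. It then costs at most $C_X+C_K+\kappa d_X=\Gamma(0)$. For $\kappa>1/2$, center it at $v$. It then costs at most $C_X+C_K+d_X+d_K\le2\Gamma(0)$.

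In each case the load lies in $[1/2,2]$, and the mass of $T$ is unchanged.

*Step 2: $T$ carries two pairs.*

Add $t$ to the mass of one pair and subtract $t$ from the mass of the other. This affects only the two charges and the edges on the path between the pairs. Call $t$ *critical* if one of the pairs has $y\in\{0,1\}$, or if $s_e$ or $s_e+b_e$ is an integer for some edge $e$ of this path.

Between consecutive critical values, each $\psi_e(s_e)$ on the path is either zero or a minimum of two affine functions of $t$. Hence $\Pi$ is concave there. If $t=0$ is not critical, we can therefore move to one of the two neighboring critical values without increasing $\Pi$.

If now some $y\in\{0,1\}$, continue with Step 1. Otherwise, detach a critical edge $e$ from a side of integer mass. This splits $T$ into two trees of integer mass with one pair each. Every edge keeps one of its sides, so $\Pi$ is unchanged.

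*Step 3: $T$ carries at most one pair and $b(T)\ge1$.*

Root $T$ at the location of its pair, or anywhere if it has none. Apply Lemma 2 with $\theta=1$.

In case (ii) we have $\kappa\le1/2$, and so $b(X)\ge1/2$. In case (i) we may exchange the names of the two pieces. If one has demand at most $1/2$, call it $K$. Otherwise, choose the names so that $d_K\le d_X$.

Remove $X\cup K$ from $T$ and create a pair at $v$, with $y$ given by

$$(1-y)\kappa=1-b(X).$$

The mass of $T$ falls by exactly $1$. So (3) is preserved, as is $\psi_e(s_e)$ for every remaining edge. The removed edges contributed at least $\Psi(X)+\Psi(K)$ to $\Pi$; in case (ii), note that $\Psi(K)=0$. It remains to check that $\Gamma(y)\le\Psi(X)+\Psi(K)$.

For $\kappa\le1/2$, this is an equality by (2). For $\kappa>1/2$, the coefficient of $d_X$ in $\Gamma(y)$ is $(1-y)/2\le1-b(X)$. The coefficients of $d_X$ and $d_K$ add up to

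$$1-y\kappa=(1-b(X))+(1-\kappa).$$

Since $d_K\le d_X$, the inequality again follows from (2).

*Step 4: $T$ carries at most one pair and $b(T)<1$.*

If there is no pair, then $b(T)=0$ and $T$ is set aside. Otherwise, the mass of $T$ is an integer strictly between $0$ and $2$, so $b(T)=1-y\kappa$. By (3), we must output two districts.

Regard $T$ as a piece rooted at the location $v$ of the pair. By (2), the tree and its pair contribute $C_T+y\kappa d_T+\Gamma(y)$ to $\Pi$. Write $C=C_T+C_X+C_K$.

Suppose first that $\kappa\le1/2$, so that $b(T)\ge1/2$. The contribution is $C+\kappa\big(yd_T+(1-y)d_X\big)$. Use $T$ and $X$ as districts, centered at their hubs, and add $K$ to the one with the smaller hub distance. The cost is at most $C+\kappa\min\{d_T,d_X\}$, and both loads lie in $[1/2,3/2]$.

Now suppose that $\kappa>1/2$. The contribution is $C+z_Td_T+z_Xd_X+z_Kd_K$, where

$$z_T=y\kappa,\qquad z_X=\tfrac{1-y}{2},\qquad z_K=y(1-\kappa)+\tfrac{1-y}{2}.$$

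These coefficients add up to $1$, and $z_X,z_K\le1/2$.

- If $b(T)<1/2$, output $X$ and $K\cup T$, centered at the hubs of $X$ and $K$. The cost is at most $C+b(T)d_K$. This is at most the contribution, because $b(T)=z_X+z_K$ and $d_K\le d_X$.
- If $b(T)\ge1/2$, then also $z_T\le1/2$. Among $T,X,K$, unite the two pieces with the smallest hub distances $d',d''$, and center their union at $v$. Output the third piece alone. The cost is at most $C+d'+d''$. No coefficient exceeds $1/2$, so $d'+d''\le2(z_Td_T+z_Xd_X+z_Kd_K)$.

In both cases the loads lie in $[1/2,2]$, and (4) is preserved.

**Termination.** Step 3 runs at most $p$ times. Steps 1 and 2 each run at most once per pair created, and Step 4 removes a tree. All masses remain integer multiples of $1/q$, where $q$ is a common denominator of the demands. The running time is therefore polynomial. When no tree remains, (3) and (4) give the theorem. ∎

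### 4.2 No Loss at Four Times the Capacity

The factor two above is needed only when two pieces of demand at least $1/2$ are united. With more room, the center freed in this way can serve enough demand to pay for the union.

**Theorem 4.** *Suppose that a plan has cost $Z$, and that all its loads and all edge demands are at most $\Phi_u$. It can be converted in polynomial time into a contiguous plan with at most $p$ districts, loads at most $4\Phi_u$, and cost at most $Z$.*

Scale so that $\Phi_u=1$. For a tree $R$ rooted at $h$, let

$$W(R,h)=\sum_{e\in R}\ell_e\min\{2,s_e\},$$

where $s_e$ is the demand below $e$. If $v\in R$ is at distance $d$ from $h$, and a tree $R'$ meets $R$ only in $v$, then

$$W(R,v)\le W(R,h)+\min\{2,b(R)\}\,d,\tag{5}$$

$$W(R\cup R',h)\le W(R,h)+W(R',v)+b(R')\,d.\tag{6}$$

A subtree $D\subseteq R$ with $b(D)\le4$ has a center of cost at most $\sum_{e\in D}\ell_e\min\{2,s_e\}$. Indeed, the edges with more than $2$ units of the demand of $D$ below them form a path from the top of $D$, and the end of this path is such a center.

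To *spend a center* on $R$ means the following. If $b(R)\le4$, make all of $R$ a district, leaving only the root. Otherwise, make a district of the subtree $X\cup K$ given by Lemma 2 with $\theta=2$. In both cases:

- the district has load at most $4$;
- its cost is at most the decrease in $W$;
- the remaining demand is at most $\max\{0,b(R)-2\}$.

In particular, $k\ge1$ centers suffice to *finish* any tree of demand at most $2k+2$, at cost at most $W(R,h)$.

**Terminals.** The algorithm contracts the forest of Lemma 1 from its leaves. A contracted part is recorded as a *terminal* at a vertex $v$. A terminal has some finished districts, an open tree $R\ni v$, a hub $h\in R$ at distance $d$ from $v$, a number $k$ of unused centers, and a *value* $f$. There are three types:

- a *source* has $k=0$, $h=v$ and $b(R)\le f$;
- a *small sink* has $k=1$, *intake* $g=-f\ge0$, and $b(R)+g\le1$;
- a *large sink* has $k\ge2$, intake $g=-f\ge0$, and $b(R)+g\le2k$.

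Each terminal also carries a *charge* $\Gamma$ satisfying

$$\Gamma\ \ge\ \text{cost of its finished districts}+W(R,h)+gd,$$

where the last term is absent for sources. By (5), a sink with $g\ge2$ can move its hub to $v$ without raising its charge. We always do so.

A *choice* consists of two alternative terminals $A^0,A^1$, built from the same edges and centers, together with numbers $0<t<w\le2$ and $\pi\ge0$. We require

$$f(A^1)=f(A^0)-w,\qquad \Gamma(A^1)=\Gamma(A^0)+\pi w.$$

We also require that either both alternatives are sources, or both are sinks and $d(A^0)\le\pi$. The choice has value $f(A^0)-t$ and charge $\Gamma(A^0)+\pi t$. At $t=0$ or $t=w$, it is replaced by $A^0$ or $A^1$, respectively.

**Lemma 5.** *Two terminals at the same vertex $v$ can be merged into one terminal or one choice, preserving their total value and total charge and using no additional centers.*

*Proof.* Two sources are simply united. Otherwise, let $X$ be a sink, chosen with the larger hub distance if both are sinks, and let $Y$ be the other terminal. If $Y$ is a source with $f_Y\le g_X$, add its open tree to that of $X$ and lower the intake by $f_Y$. The charge suffices by (6). Two cases remain.

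*Case 1: $X$ is large.*

Suppose that $g_X<2$. Finish $R_X$ with $k_X-1$ centers. If $Y$ is a source, spend the last center on $R_Y$, leaving demand at most $f_Y-g_X$. If $Y$ is a sink, give it the last center and raise its intake by $g_X$. It becomes a large sink, and the charge suffices because $d_Y\le d_X$.

Suppose that $g_X\ge2$. Then both hub distances are zero. Unite the open trees with hub $v$, and pool the centers. If $Y$ is a sink, the result is a large sink. If $Y$ is a source, spend all the centers. The remaining demand is at most $\max\{0,\,b(R_X)+f_Y-2k_X\}\le f_Y-g_X$.

*Case 2: $X$ is small.*

Form a choice with $t=g_X$ and $\pi=d_X$. In $A^0$, finish $R_X$ and keep $Y$, with charge $\Gamma_X+\Gamma_Y-\pi t$. The alternative $A^1$ depends on $Y$. In (b)–(e) we first move the hub of $X$ to $v$, which costs at most $\pi$ by (5).

- **(a)** $Y$ is a source with $g_X<f_Y\le1$. Finish $R_X\cup R_Y$ as one district, leaving an empty source of value $0$. Take $w=f_Y$. The extra cost is at most $\pi w$ by (6).
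- **(b)** $Y$ is a source with $f_Y>1$. Unite the open trees and spend the center. The remaining demand is at most $f_Y-1$, so take $w=1$.
- **(c)** $Y$ is large and $g_Y\ge2$. Unite the open trees and pool the centers. This gives a large sink of intake $g_Y+1$, so take $w=1$.
- **(d)** $Y$ is large and $g_Y<2$. Finish $R_Y$ with $k_Y-1$ centers. The tree $R_X$ and the two remaining centers form a large sink of intake $g_Y+1$, so take $w=1$.
- **(e)** $Y$ is small. Move its hub to $v$ as well, and unite the open trees. This gives a large sink with two centers and intake $2$, so take $w=2-g_Y$. Relative to $A^0$, the extra charge needed is at most $d_X+(1-g_Y)d_Y\le\pi w$.

In every case $0\le t\le w\le2$, and the charge $\Gamma(A^0)+\pi w$ suffices for $A^1$. In (c)–(e) we also have $d(A^0)=d_Y\le\pi$. ∎

*Proof of Theorem 4.* Start from the forest of Lemma 1. Represent center $i$ by a small sink with no edges, intake $L_i$ and charge $0$.

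Let $\sigma_e$ be the demand on one side of $e$ plus the values located on that side. The potential is the sum of $\varphi_e(\sigma_e)$ over the uncontracted edges plus all charges. Initially it is at most $Z$. Throughout, the demand and the values in each tree add up to zero, and each tree carries at most two choices.

*Step 1: The tree carries two choices.*

Raise $t$ in one choice and lower it equally in the other. The potential changes affinely until a choice reaches an end of its range, or until $\sigma_e$ or $\sigma_e+b_e$ is zero for an edge between the two choices. Unless this already holds, move to such a point in a direction that does not increase the potential. Then either a choice becomes a terminal, or detaching $e$ gives two zero-sum trees with one choice each.

*Step 2: The tree carries at most one choice and can still be contracted.*

Root the tree at its choice, or anywhere if it has none. If two terminals share a vertex, merge them by Lemma 5. Otherwise, take a non-root leaf $v$ with parent edge $e=vu$. If $v$ has no terminal, give it an empty source of value and charge $0$. Move the terminal to $u$ as follows.

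- A source absorbs $e$. Its value rises by $b_e$, and its charge rises by $\ell_ef=\varphi_e(f)$.
- A sink with $g\ge b_e$ absorbs $e$ and keeps its hub. Its intake falls by $b_e$. By (6), it suffices to raise its charge by $\ell_e(g-b_e)=\varphi_e(-g)$.
- A sink with $g<b_e$ is merged by Lemma 5 with the source consisting of $e$, of value $b_e$ and charge $0$. Since $b_e\le1$, every resulting alternative is a source whose open tree is $e$ or has no edges. The result can therefore be placed at $u$ for free.

These operations change neither the potential nor $\sigma_e$ on the remaining edges.

*Step 3: The tree is a single vertex with at most one terminal and at most one choice.*

If there is no choice, any terminal present has value $0$. A sink is finished with its own centers. The open tree of a source has demand zero and is set aside.

Otherwise, let $A$ be the choice. Its value is nonzero, so there is also a terminal $Y$ of value $-f(A)$.

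If the alternatives are sinks, then $Y$ is a source of value $g(A^0)+t$. Add its open tree to that of $A^0$. The demand is at most $2k(A^0)+2$, so the union can be finished. By (6), the total cost is at most

$$\Gamma(A^0)+t\,d(A^0)+\Gamma_Y\le\Gamma(A)+\Gamma_Y.$$

If the alternatives are sources, then $Y$ is a sink of intake $f(A)$. For either $i$, adding the open tree of $A^i$ to $R_Y$ gives demand at most $2k_Y+2$. Finishing this union brings the total cost to at most

$$\Gamma(A^i)+\Gamma_Y+\big(f(A^i)-f(A)\big)d_Y.$$

With weights $1-t/w$ and $t/w$, these two bounds average to $\Gamma(A)+\Gamma_Y$. Take the better alternative.

Thus the districts cost at most $Z$ in total. Each has load at most $4$ and uses one of the $p$ centers. There are $O(|E|+p)$ operations, and all values remain integer combinations of the initial demands, loads and capacity. The running time is therefore polynomial. ∎

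### 4.3 Lower Bounds

Part (a) below is known [1, 6] and is included for completeness. The nearly full arms in part (b) resemble the usual integrality-gap instances for capacitated median problems (see [15]).

**Theorem 6.** *The following hold on unweighted trees with integer $\bar b\ge2$.*

*(a) If $\lambda>1/2$ or $U<2$, then some instance has no contiguous plan with $p$ districts and loads in $[\lambda\bar b,\,U\bar b]$.*

*(b) For every $U\in[2,3)$ and $\varepsilon>0$, some instance has an integral perfectly balanced plan of cost $Z>0$, while every contiguous plan with at most $p$ districts and loads at most $U\bar b$ costs at least $(4/U-\varepsilon)Z$.*

*Proof.* Only the district owning the top edge of a branch can have edges both inside and outside that branch. Hence

$$\text{every branch contains a nonempty district or is contained in one.}\tag{7}$$

(a) Join $p+1$ paths of $2p$ edges at a common end. By (7), some district contains two of them, and its load is at least $\frac{2p}{p+1}\bar b$.

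Next, join $2p-1$ such paths. Some district has at most one edge at the common vertex, and its load is at most $\frac{p}{2p-1}\bar b$. In both examples, let $p$ grow.

(b) For a large integer $N$, put

$$L=N^4,\quad r=N^3,\quad D=N^2,\quad m=\lfloor UL/2\rfloor+1,\quad p=\lceil(1+Nm)/r\rceil.$$

Start with an edge $zz'$, called the *bridge*, and attach the following.

- At $z$, attach $p$ *arms*. Each is a path of $D$ edges with $L-D-r$ leaf edges at its far end.
- At $z'$, attach $N$ *brooms*. Each is one edge with $m-1$ leaf edges at its far end.
- At $z'$, add leaf edges until exactly $pr$ edges lie outside the arms.

Then $\bar b=L$. Place a center at the far end of each arm's path. Give it that arm and $r$ of the edges outside the arms. This plan is perfectly balanced. Even including the term $\alpha|E|$, its cost satisfies

$$Z\le p\big(D^2+r(D+2)+L\big)=(1+o(1))\,\tfrac U2\,NLD.$$

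Now consider a contiguous plan with loads at most $UL$. Using (7), associate with each broom and each arm a district that contains it or is contained in it.

Since $2m>UL$, the brooms receive $N$ distinct districts. At most one of these contains the bridge, and the others contain no edge of an arm. So the $p$ arms receive at most $p-N+1$ distinct districts.

For large $N$ we have $3(L-r)>UL$, so no district contains three arms. Therefore at least $N-1$ districts contain two arms. The leaf edges of two arms are at distance $2D$ from each other. Each such district thus costs at least $2D(L-D-r)$, wherever its center lies. The total is at least $(2-o(1))NLD$, which proves the claim. ∎

Part (a), together with part (b) for $U=2$, shows that none of the three constants in the conclusion of Theorem 3 can be improved.

## 5 Reductions for Other Districting Variants

The starting plan in Theorem 3 need not be perfectly balanced.

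**Theorem 7.** *Let a plan have cost $Z$ and loads in $[\Phi_l,\Phi_u]$. The following contiguous plans can be found in polynomial time.*

*(a) If all $b_e\le\Phi_u/2$: a plan with at most $p$ districts, loads at most $2\Phi_u$, and cost at most $2Z$.*

*(b) If all $b_e\le\Phi_l/2$: a plan with exactly $p$ districts, loads in $[\Phi_l/2,\,2\Phi_u]$, and cost at most $2(\Phi_u/\Phi_l)Z$.*

*Proof.* (a) At each center $c_i$, attach two leaf edges of length zero and demand $(\Phi_u-L_i)/2$, and allocate them to district $i$. The plan is now perfectly balanced with average load $\Phi_u$. Apply Theorem 3, then delete the added edges.

(b) Define new demands $b'_e=b_e\sum_i x_{ie}/L_i$, and allocate the amount $b_ex_{ie}/L_i$ of edge $e$ to district $i$. All new loads equal $1$, all $b'_e$ are at most $1/2$, and the new cost is at most $Z/\Phi_l$. Apply Theorem 3 and use $\Phi_lb'_e\le b_e\le\Phi_ub'_e$. ∎

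Theorems 3, 4 and 7 also hold for node-based districting under the contiguity notion adopted in [1], in which each district receives its own edges to connect its nodes. Give the original edges demand zero, and represent the demand of each node by a leaf edge of length zero.

The conversions also turn algorithms that ignore contiguity into algorithms that enforce it. For fixed $p$, the best fractional plan is found by enumerating the centers and solving a linear program. The bounds above then hold in polynomial time, with $Z$ at most the optimum of the full model under the original load bounds.

For arbitrary $p$ and fixed $\varepsilon>0$, Demirci & Li [15] approximate the metric capacitated $p$-median problem within a constant factor while exceeding capacities by a factor of at most $1+\varepsilon$. On an unweighted graph with $\alpha=1/2$ and integer $\Phi_u\ge2$, take the edge midpoints as clients and $p$ copies of each vertex as facilities. Theorem 7(a) then gives at most $p$ contiguous districts of load at most $(2+2\varepsilon)\Phi_u$. Their cost is within a constant factor of the best plan with loads at most $\Phi_u$.

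## 6 Conclusion

When centers may move and no edge exceeds half the average load, the tolerance that guarantees a contiguous plan also guarantees a compact one. The loss against perfect balance without contiguity is then exactly a factor of two in the worst case, and it disappears if all loads up to four times the average are permitted. A planner can therefore solve the model without its exponentially many contiguity constraints and restore contiguity afterwards, with a sharp bound on the consequences.

Three questions remain open. The first is the exact price for $2<U<4$; our results place the threshold at which contiguity becomes free between $3$ and $4$. The second is whether Theorem 4 can also guarantee a positive lower bound on the loads. The third is whether the factor $\Phi_u/\Phi_l$ in Theorem 7(b) is necessary.

## References

[1] N. Jost, A. R. Escobedo, A. Kirchheim. Why districting becomes NP-hard. arXiv preprint, October 2025.

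[2] B. Y. Wu, H.-L. Wang, S. T. Kuan, K.-M. Chao. On the uniform edge-partition of a tree. *Discrete Applied Mathematics* 155, 2007.

[3] A.-C. Chu, B. Y. Wu, H.-L. Wang, K.-M. Chao. A tight bound on the min-ratio edge-partitioning problem of a tree. *Discrete Applied Mathematics* 158, 2010.

[4] A.-C. Chu, B. Y. Wu, K.-M. Chao. A linear-time algorithm for finding an edge-partition with max-min ratio at most two. *Discrete Applied Mathematics* 161, 2013.

[5] R. Borndörfer, K. Casel, D. Issac, A. Niklanovits, S. Schwartz, Z. Zeif. Connected $k$-partition of $k$-connected graphs and $c$-claw-free graphs. arXiv:2107.04837, 2021.

[6] X. Bei, E. Elkind, E. Segal-Halevi, W. Suksompong. Dividing a graphical cake. *SIAM Journal on Discrete Mathematics*, 2025.

[7] Z. Kassem, B. Jabbari-Marand, A. R. Escobedo. The edge-based contiguous $p$-median problem: exact formulations and strengthening inequalities. arXiv:2608.11230, 2026.

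[8] J. Eube, K. Luo, D. Reineccius, H. Röglin, M. Schmidt. Connected $k$-median with disjoint and non-disjoint clusters. arXiv:2507.02774, 2025.

[9] K. Chatterjee, R. Rezvan, A. Vakilian. A configuration-LP framework for connected $k$-median clustering. arXiv:2608.28081, 2026.

[10] V. Cohen-Addad, P. N. Klein, N. E. Young. Balanced centroidal power diagrams for redistricting. *ACM SIGSPATIAL*, 2018.

[11] C. Hettle, S. Zhu, S. Gupta, Y. Xie. Balanced districting on grid graphs with provable compactness and contiguity. arXiv:2102.05028, 2021.

[12] J. Chen, R. D. Kleinberg, L. Lovász, R. Rajaraman, R. Sundaram, A. Vetta. (Almost) tight bounds and existence theorems for single-commodity confluent flows. *Journal of the ACM* 54, 2007.

[13] D. B. Shmoys, É. Tardos. An approximation algorithm for the generalized assignment problem. *Mathematical Programming* 62, 1993.

[14] A. A. Ageev, M. I. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *Journal of Combinatorial Optimization* 8, 2004.

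[15] G. Demirci, S. Li. Constant approximation for capacitated $k$-median with $(1+\epsilon)$-capacity violation. *ICALP*, 2016. arXiv:1603.02324.
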